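# The Refresh Complexity of Muon: In the Deterministic Worst Case, One Orthogonalization Is Worth $\tilde\Theta(n^{3/4})$ Cached Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

CacheMuon reuses an orthogonalizing transform over several Muon steps, trading refreshes against optimization quality. We determine this trade-off in the worst case, up to logarithmic factors, for deterministic methods with exact gradients. Let the objective be $L$-smooth in the spectral norm on $n\times m$ matrices, with initial gap $\Delta$, and put $T=L\Delta/\varepsilon^2$. For $m$ polynomially large in $n$ and $T$, a method that finds a gradient of nuclear norm at most $\varepsilon$ in $N$ steps with $R$ refreshes needs
$$R+N/n^{3/4}=\tilde\Omega(T).$$
This holds for any reuse trigger, any momentum rule and any cached linear map. Both ends are attained: Muon takes $O(T)$ steps, and a method that never orthogonalizes takes $O(n^{3/4}T\log n)$, improving on the standard Euclidean bound $O(nT)$. When gradient noise dominates and $T\le n$, transforms built from gradient Gram matrices, as in CacheMuon, have the same refresh threshold. Falling below it multiplies the sample cost of minibatch Muon by $\tilde\Theta(\sqrt n)$.

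## 1 Introduction

Muon moves a weight matrix along the polar factor of its momentum [12]. Under spectral smoothness, this step gives a noiseless convergence rate with no dependence on the matrix dimensions. The price is a matrix function evaluation at every step.

Dev, Bohara, Takáč and Horváth [6] propose to pay this price less often. Their method, CacheMuon, stores the left transform $Q$ produced by one orthogonalization and applies it to later momenta until a residual test fails. Their experiments show a smooth frontier between quality and orthogonalization work. Their convergence theorem assumes that the cache stays accurate, and so does not say how many refreshes are needed.

We ask for the best frontier that *any* such scheme can guarantee. Ordinary oracle lower bounds cannot answer this question, because a refresh yields no information about the objective. It only changes which directions can be formed from the gradients already seen.

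The worst-case frontier turns out to be a step function, up to logarithms. With about $T=L\Delta/\varepsilon^2$ refreshes, one obtains Muon's rate. With fewer by a polylogarithmic factor, a deterministic method does essentially no better than one that never orthogonalizes. The height of the step is $n^{3/4}$, although norm equivalence suggests $n$.

Our contributions are as follows. All lower bounds are for sufficiently wide matrices.

- We prove $R+N/n^{3/4}=\tilde\Omega(T)$ for all deterministic methods that use exact gradients and cache a bounded number of arbitrary linear maps.
- We give a deterministic method, using values and gradients, that matches this bound with no refreshes. Muon's worst-case advantage over the whole class of gradient-span methods is therefore $\tilde\Theta(n^{3/4})$.
- We prove a stochastic lower bound for a class containing CacheMuon with any trigger, for refresh budgets up to $\min(n,T)$ divided by logarithms. We match it when noise dominates.
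- We show that the refresh threshold persists for an arbitrary randomized left transform, with a step of height $\tilde\Omega(\sqrt n)$.

## 2 Related Work

**Cheaper and less frequent orthogonalization.** Polar Express shortens each orthogonalization [1], and the analysis of inexact Muon bounds the effect of approximation error [17]. CacheMuon reuses the transform itself [6]. Stale matrix functions are also used in Shampoo [8] and in second-order Muon variants [4]. We know of no earlier lower bound on the number of refreshes under spectral smoothness.

**Complexity of Muon.** Hübler, Pethick and Sra [9] and Zhang and Lin [22] prove lower bounds for nuclear-norm stationarity that apply to general stochastic first-order methods. Such bounds do not distinguish fresh from cached steps. The closest separation is that of Tao, Yu, Zou and Zhang [18], between Muon and SGD. Our comparison class contains all gradient-span methods and their lazily preconditioned versions.

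**Lazy second-order methods.** Hessians can be reused profitably [7], and matching gradient–Hessian trade-offs are known [21]. There the scarce resource is an oracle, while here it is a computation.

**Techniques.** We use the zero-chain and resisting-oracle framework of [3], Nesterov's path quadratic [14], and the Bernoulli oracle of [2]. Blockwise delays also underlie Zhou's sharp lower bound for Lipschitz Hessians [23]. Our use of Tverberg's theorem follows the construction of quantum codes by Knill, Laflamme and Viola [11]. The deterministic upper bound combines the conjugate-sum idea of Wolfe [20] and Nemirovski [13] with a bisection of the kind used in [10]. The stochastic upper bound applies the conversion of Cutkosky, Mehta and Orabona [5].

## 3 Method

### 3.1 Cached-Transform Methods

A *cached method of size $k$* holds at most $k$ linear maps $\mathcal Q:\mathbb R^{n\times m}\to\mathbb R^{n\times m}$. It starts from $W_1=0$, $\mathcal S_0=\{0\}$ and a cache of its choice. Step $t$ has three parts.

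1. It receives $F(W_t)$ and a gradient estimate $g_t$ at $W_t$.
2. It may *refresh*, replacing the cache by any function of the history.
3. It chooses any
$$W_{t+1}\in\mathcal S_t:=\mathcal S_{t-1}+\operatorname{span}\{\mathcal Qg_s:\ \mathcal Q\text{ in the cache},\ s\le t\}.$$

The trigger and the scalar coefficients may involve unlimited computation.

CacheMuon has $k=1$ and $\mathcal Qg=Qg$. Shampoo with stale roots has $\mathcal Qg=AgB$. Momentum, Nesterov's method, nonlinear conjugate gradients and L-BFGS with a scalar initial matrix use the identity and never refresh.

A *Gram rule* is a cached method whose maps are left multiplications by matrices in the algebra generated by $I$ and the products $g_sg_{s'}^\top$ available at the last refresh. CacheMuon is a Gram rule, since its transform is a polynomial in the Gram matrix of the momentum.

### 3.2 A Method That Never Refreshes

Suppose the gradient at $W$ has nuclear norm above $\varepsilon$. Within distance $\varepsilon/(2L)$ of $W$, every gradient then has a Euclidean component of at least $\varepsilon/(2\sqrt n)$ along the polar factor of $\nabla F(W)$.

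A line search keeps each new gradient from correlating positively with the sum of the earlier ones. Gradients that are uncorrelated in this sense, yet share a component, must be large. This forces a decrease of order $\varepsilon^2/(L\sqrt n)$ within $n^{1/4}$ line searches. The polar factor appears only in the analysis. Algorithm A.1 gives the details.

### 3.3 The Hard Objective

The lower bound uses two kinds of directions. *Bulk* directions have high rank, and *thin* directions occupy a few rows. A Euclidean step moves bulk coordinates about $n$ times too slowly relative to thin ones.

We build a *stage* whose bulk gradient is large everywhere, but is tied to a thin component at every point that a span method can reach. Such a method must follow a path of $\sqrt n$ links, each of which takes $n^{1/4}$ steps.

We then chain $\tilde\Omega(T)$ stages. Each is placed in a subspace on which the current cache acts as a scalar. Different stages may need different rows, so summing them would destroy spectral smoothness. We combine them through a selector that puts bounded total weight on the stages at every point.

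## 4 Convergence Analysis

Let $2\le n\le m$, and write $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_{\rm tr}$ for the spectral and nuclear norms. A point is *$\varepsilon$-stationary* if $\|\nabla F\|_{\rm tr}\le\varepsilon$ there.

**Assumptions.** We use the smoothness and noise assumptions of [6].

**(A1)** $\|\nabla F(W)-\nabla F(W')\|_{\rm tr}\le L\|W-W'\|_{\rm sp}$, and $F(0)-\inf F\le\Delta$.

**(A2)** Given the past, $g_t$ has mean $\nabla F(W_t)$ and $\mathbb E\|g_t-\nabla F(W_t)\|_F^2\le\sigma^2$.

Throughout, $T:=L\Delta/\varepsilon^2\ge1$. We begin with the two ends of the frontier.

> **Proposition 4.1 (Always and never orthogonalizing).** Assume (A1) and (A2).
>
> (a) Minibatch Muon with exact polar factors attains $\mathbb E\|\nabla F\|_{\rm tr}\le\varepsilon$ with $R=O(T)$ and $N=O(T(1+n\sigma^2/\varepsilon^2))$.
>
> (b) If $\sigma=0$, a deterministic method with the identity cache and $R=0$ visits an $\varepsilon$-stationary point within $O(n^{3/4}T\log n)$ steps.
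>
> (c) A randomized method with the identity cache and $R=0$ attains $\mathbb E\|\nabla F\|_{\rm tr}\le\varepsilon$ with $N=O(T(n^{5/6}+n^{3/2}\sigma^2/\varepsilon^2))$.

In the three theorems below, $C$ is a sufficiently large absolute constant, and we assume
$$T\ge\Lambda:=(\log(8nT))^C,\qquad m\ge(nT)^C. \tag{1}$$

> **Theorem 4.2 (Refresh complexity).** Assume (1) and $\sigma=0$. For every deterministic cached method of size $k<n$, there is an $F$ satisfying (A1) with the following property. If $W_N$ is $\varepsilon$-stationary and $R$ refreshes precede step $N$, then
> $$R+\Big(\frac kn\Big)^{3/4}N\ \ge\ \frac T\Lambda .$$

*Remark.* For bounded $k$, Proposition 4.1 and Theorem 4.2 determine the frontier outside a polylogarithmic window of refresh budgets. A budget of $O(T)$ refreshes gives $O(T)$ steps. Every budget $R\le T/(2\Lambda)$, including $R=0$, has optimal step count $\tilde\Theta(n^{3/4}T)$.

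> **Theorem 4.3 (Noisy gradients).** Assume (1), $n\ge\Lambda$ and $R\le\min(n,T)/\Lambda$. There are an objective and an oracle satisfying (A1) and (A2) on which every Gram rule with at most $R$ refreshes, randomized or not, has probability at least $1/2$ of visiting no $\varepsilon$-stationary point in its first
> $$\frac T\Lambda\Big(n^{3/4}+\frac{n^{3/2}\sigma^2}{\varepsilon^2}\Big)$$
> steps.

> **Theorem 4.4 (Random transforms).** Assume (1) and $\sigma=0$. For every randomized method that caches one arbitrary left transform, there is an $F$ satisfying (A1) such that, with probability at least $1/2$, reaching an $\varepsilon$-stationary point requires $R+N/\sqrt n\ge T/\Lambda$.

*Remark.* Theorem 4.3 matches Proposition 4.1(c), up to logarithms, when $\sigma\ge\varepsilon n^{-1/3}$. The proofs are in Appendix B.

## 5 Complexity and Implementation

**Step counts.** Under the hypotheses of the theorems, the number of gradient evaluations is as follows.

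| Setting | $O(T)$ refreshes | At most $T/(2\Lambda)$ refreshes |
|---|---|---|
| $\sigma=0$, deterministic, bounded $k$ | $O(T)$ | $\tilde\Theta(n^{3/4}T)$ |
| $\sigma=0$, one random left transform | $O(T)$ | $\tilde\Omega(n^{1/2}T)$ and $\tilde O(n^{3/4}T)$ |
| $\sigma\ge\varepsilon n^{-1/3}$, Gram rules, $T\le n$ | $O(nT\sigma^2/\varepsilon^2)$ | $\tilde\Theta(n^{3/2}T\sigma^2/\varepsilon^2)$ |

**Hit rates.** The FLOPs analysis of [6] takes the hit rate as an input. Our results bound it. Suppose a deterministic method with $k=1$ always succeeds within $AT$ exact-gradient steps, where $A\le n^{3/4}/(2\Lambda)$. Then its miss rate is at least $1/(2A\Lambda)$ on some objective.

In the last row of the table, with $\sqrt n\gg\Lambda$, the smallest worst-case miss rate compatible with Muon's sample bound is $\tilde\Theta(\varepsilon^2/(n\sigma^2))$. The noise term in the bound of [6] calls for momentum $\beta$ with $1-\beta\asymp\varepsilon^2/(n\sigma^2)$. The optimal rate thus corresponds to about one refresh per momentum window.

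## 6 Discussion and Limitations

These are worst-case results with polylogarithmic losses. They do not conflict with the constant-factor savings measured in [6]. They show that a guarantee of polynomially larger savings needs assumptions beyond spectral smoothness.

The hard matrices are wide, and we do not determine the exponent for square ones. A cache hit must be linear in the gradients, so a step that runs even one Newton–Schulz correction counts as a refresh.

Three gaps remain. For arbitrary randomized transforms, the exponent lies between $1/2$ and $3/4$. The stochastic lower bound covers only Gram rules with $R\le n/\Lambda$. Our stochastic bounds do not match for small positive noise.

## 7 Conclusion

For deterministic spectrally smooth optimization on wide matrices, a refresh is worth $\tilde\Theta(n^{3/4})$ cached steps in the worst case. Keeping Muon's rate requires $\tilde\Theta(L\Delta/\varepsilon^2)$ refreshes, whatever trigger is used. Below that threshold, a method with no orthogonalization is already nearly optimal.

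## Appendix A. Algorithms

Both refresh-free methods run in epochs. The output of one epoch is the center $\bar W$ of the next.

**Algorithm A.1 (One deterministic epoch).** Set
$$r=\frac{\varepsilon}{2L},\qquad\mu=\frac L{2\sqrt n},\qquad\eta=\frac{\varepsilon}{16\sqrt n},\qquad H(W)=F(W)+\frac\mu2\|W-\bar W\|_F^2 .$$
Start from $X_1=\bar W$ and $s_0=0$. For $i=1,\dots,M:=\lceil n^{1/4}\rceil$:

1. Put $G_i=\nabla H(X_i)$, $s_i=s_{i-1}+G_i$ and $Y_i=X_i-G_i/(2L)$.
2. If $i=M$, or $s_i=0$, or $\|Y_i-\bar W\|_F\ge r$, return $Y_i$.
3. Let $Y(t)=Y_i-ts_i/\|s_i\|_F$. If $H(Y(2r))\le H(Y_i)$, return $Y(2r)$.
4. Bisect $[a,b]=[0,2r]$, keeping $H(Y(a))\le H(Y_i)<H(Y(b))$, until $b-a\le\eta/(2L)$.
5. Put $X_{i+1}=Y(a)$. If $\|X_{i+1}-\bar W\|_F\ge r$, return it.

**Algorithm A.2 (One stochastic epoch, after [5]).** The parameters are $r$, $M$ and $\eta$. Let $\Pi$ project onto the Frobenius ball of radius $\delta=r/M$. Put $X_0=\bar W$ and $V_1=0$, and sample $G_0$ at $\bar W$. For $i=1,\dots,M$:

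1. Put $D_i=\Pi(V_i-\eta G_{i-1})$ and $X_i=X_{i-1}+D_i$.
2. Sample a gradient $G_i$ at a uniform point of $[X_{i-1},X_i]$.
3. Put $V_{i+1}=\Pi(V_i-\eta G_i)$.

Return $X_M$.

Both algorithms stay in the span of the observed gradients.

## Appendix B. Proofs for Section 4

### B.1 Upper Bounds

**Proof of Proposition 4.1.**

(a) For any matrix $G$, smoothness and norm duality give
$$F(W-\eta\operatorname{polar}G)\le F(W)-\eta\|\nabla F(W)\|_{\rm tr}+2\eta\|G-\nabla F(W)\|_{\rm tr}+L\eta^2/2 .$$
A batch of size $1+\lceil64n\sigma^2/\varepsilon^2\rceil$ has expected nuclear error at most $\varepsilon/8$. Take $\eta=\varepsilon/L$, sum over $\lceil4T\rceil$ updates, and output a uniformly chosen iterate.

(b) The function $H$ is $2L$-smooth in the Frobenius norm, and every returned point has $H\le H(\bar W)$. Suppose $\|\nabla F(\bar W)\|_{\rm tr}>\varepsilon$, and let $U$ be the polar factor of this gradient. Since $\|U\|_F\le\sqrt n$ and $\|X_i-\bar W\|_F<r$,
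$$\langle G_i,U\rangle\ge\varepsilon-Lr-\mu r\sqrt n=\varepsilon/4 .$$
In particular $s_i\ne0$. An early return is therefore at distance at least $r$ from $\bar W$, and lowers $F$ by at least $\mu r^2/2=\varepsilon^2/(16L\sqrt n)$.

Suppose there is no early return. By the mean value theorem, $H(Y(t))$ has positive derivative somewhere in $[a,b]$. Its derivative at $a$ is then at least $-\eta$, so $\langle G_{i+1},s_i\rangle\le\eta\|s_i\|_F$. With $A=\max_i\|s_i\|_F$, we get
$$A^2\le\sum_i\|G_i\|_F^2+2M\eta A,\qquad A\ge\frac{M\varepsilon}{4\sqrt n}=4M\eta .$$
Hence $\sum_i\|G_i\|_F^2\ge A^2/2$. The gradient steps lower $H$, and so $F$, by at least $A^2/(8L)\ge\varepsilon^2/(128L\sqrt n)$.

One of the first $128\sqrt nT+1$ centers is thus $\varepsilon$-stationary. Each epoch makes $O(n^{1/4}\log n)$ queries.

(c) Optimistic projected gradient descent satisfies the pathwise regret bound [16]
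$$\sum_{i=1}^M\langle G_i,D_i\rangle+\delta\Big\|\sum_{i=1}^MG_i\Big\|_F\le\frac{\delta^2}{2\eta}+\frac\eta2\sum_{i=1}^M\|G_i-G_{i-1}\|_F^2 .$$
Condition on $\bar W$. We have $\mathbb E\|G_i-G_{i-1}\|_F^2\le v^2:=12L^2\delta^2+6\sigma^2$. With $\eta=\delta/(v\sqrt M)$, the right side has mean at most $\delta v\sqrt M$.

The first sum on the left has mean $\mathbb EF(X_M)-F(\bar W)$. All queries lie within distance $r$ of $\bar W$, so
$$\mathbb E\Big\|\sum_{i=1}^MG_i\Big\|_F\ge\frac M{\sqrt n}\big(\|\nabla F(\bar W)\|_{\rm tr}-Lr\big)-\sigma\sqrt M .$$
Together these give
$$\|\nabla F(\bar W)\|_{\rm tr}\le Lr+(v+\sigma)\sqrt{\frac nM}+\frac{\sqrt n}r\,\big(F(\bar W)-\mathbb EF(X_M)\big).$$
Take $r=\varepsilon/(3L)$ and $M$ a large constant times $n^{1/3}+n\sigma^2/\varepsilon^2$. Averaging over $\lceil9\sqrt nT\rceil$ centers proves the claim. ∎

### B.2 One Stage

Put $q=\lceil\log_2(8nT)\rceil$. We write $A\lesssim B$ if $A\le q^cB$ for an absolute constant $c$. The constant $C$ in (1) is chosen last.

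All functions below have locally Lipschitz gradients, and second-derivative bounds are meant almost everywhere. Unmarked vector norms are Euclidean. Let $v_\pm=\max(\pm v,0)$ entrywise and $\nu(v)=\sqrt{1+\|v\|^2}$. The functions $\nu(v)$ and $\nu(v_\pm)$ are $1$-Lipschitz and have $1$-Lipschitz gradients. A dyadic interval is a set $\{i2^l+1,\dots,(i+1)2^l\}$.

We first need a chain whose gradient is bounded both above and below at every point.

> **Lemma B.1.** Let $K$ be a power of two with $2K\le2^q$. There is a function $P(a,d)$ on $\mathbb R^K\times\mathbb R^K$ such that:
>
> (a) $\|\nabla^2P\|\lesssim1$, $|\partial_{d_i}P|\le1$ and $P(0,0)\ge-1$.
>
> (b) $\nabla_aP\ge0$ entrywise, and $1\lesssim\|\nabla_aP\|\lesssim1$ everywhere.
>
> (c) Suppose $a_l=0$ for $l>i$ and $d_i=a_i$. Then $\partial_{a_l}P=0$ for $l>i$, $\partial_{d_l}P=0$ for $l\ge i$, and $P\le(2q+3)K+\|d\|_1$.

**Proof.** Let $\mathcal D_i$ be the maximal dyadic subintervals of $\{i,\dots,K\}$. They are disjoint, and there are at most $q$ of them. Define
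$$r_i=1+\tanh a_i+\sum_{I\in\mathcal D_i}\nu((a_I)_+),\qquad\ell_i=2q+2+\nu(d_i).$$
Both are at least $1$. Let $\psi(t)=t-t^{q+1}/(q+1)$, so that $\psi'(1)=0$. Set $t_K=1$ and define, backwards in $i$,
$$V_i=r_i\psi(t_i),\qquad b_i=\ell_i+V_{i+1},\qquad t_i=\min(b_i/r_i,1),$$
where the last two formulas are used for $i<K$. Finally, put $P=V_1-\nu(a_-)$.

*First derivatives in $(r,\ell)$.* Let $\omega_i=\prod_{l<i}(1-t_l^q)$. Then $\sum_i\omega_it_i^q=1$, and
$$\frac{\partial V_1}{\partial\ell_i}=\omega_{i+1}\in[0,1],\qquad w_i:=\frac{\partial V_1}{\partial r_i}=\frac q{q+1}\,\omega_it_i^{q+1}.$$
Since $t^{q+1}\ge(t^q-2^{-q})/2$ on $[0,1]$,
$$\tfrac18\le\sum_iw_i\le1. \tag{2}$$

*Second derivatives in $(r,\ell)$.* Move along a line with $\|\dot r\|_\infty\le1$ and $\|\dot\ell\|\le1$. Differentiating the recursion twice gives
$$\ddot V_1=-\sum_{i:\,t_i<1}\omega_i\,q\,t_i^{q-1}\,\frac{(\dot b_i-t_i\dot r_i)^2}{r_i}.$$
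The function $b_i$ is homogeneous of degree one. Its $\ell$-derivatives lie in $[0,1]$, and its $r$-derivatives are nonnegative with sum at most one. Euler's identity gives
$$\|\nabla_\ell b_i\|^2\le\sum_l\ell_l\,\partial_{\ell_l}b_i\le b_i .$$
Thus $|\dot b_i|\le\sqrt{b_i}+1$. When $t_i<1$ we have $b_i<r_i$, so the fraction above is at most $9$. Using $t^{q-1}\le2(t^q+2^{-q})$, we obtain $|\ddot V_1|\le27q$.

Each $r_i(a)$ has gradient norm at most $\sqrt q+1$ and Hessian norm at most $2$. Each $\ell_i$ depends only on $d_i$, with first and second derivatives bounded by $1$. The chain rule now gives (a), the sign in (b), and the upper bound in (b).

*The lower bound in (b).* All contributions to $\nabla_aP$ are nonnegative. If $\|a_-\|\ge1$, the term $-\nu(a_-)$ alone contributes norm at least $1/\sqrt2$. Assume therefore that all $a_i>-1$.

Among dyadic intervals with $\|(a_I)_+\|\ge1$, choose $I^*$ with the largest left endpoint $i^*$. Set
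$$v=e_{i^*+1}+\sum_{I\supseteq I^*}\frac{(a_I)_+}{\|(a_I)_+\|},$$
where the sum is over dyadic subintervals of $\{1,\dots,K\}$. If there is no such $I^*$, take $i^*=0$ and omit the sum. If $i^*=K$, omit the first term. Then $v\ge0$ and $\|v\|\le q+1$.

For $i\le i^*$, some member of $\mathcal D_i$ contains $I^*$, so $\langle\nabla r_i,v\rangle\ge1/\sqrt2$. For $i=i^*+1$ we have $|a_i|<1$, so $\langle\nabla r_i,v\rangle\ge\operatorname{sech}^2(1)>1/3$. For this index we also have $r_i\le2+\sqrt2q\le\ell_i$. Hence $t_i=1$, and all later weights $w_l$ vanish. By (2), $\langle\nabla_aP,v\rangle\ge1/24$.

*Part (c).* Here $r_i\le2+q+|a_i|\le\ell_i$, so $t_i=1$ and $\omega_l=0$ for $l>i$. The terms $\nu(\cdot)$ have zero derivative in any coordinate that is zero. This gives the vanishing derivatives. Finally, $V_i\le\ell_i$ and $V_l\le\ell_l+V_{l+1}$, so $P\le\sum_l\ell_l$. ∎

Call $f(x,y)$ a *stage function* if $f(0)=0$ and, everywhere,
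$$\|\nabla f\|\lesssim1,\qquad\|\nabla^2f\|\lesssim1,\qquad\|\nabla_xf\|\gtrsim1 .$$
The next lemma gives one that is hard to decrease when $x$ moves too slowly by a factor $\gamma^2$.

> **Lemma B.2.** For $n^{-1/2}\le\gamma\le1$, there are a stage function $f$ and subspaces $\{0\}=Z_0\subset\dots\subset Z_\tau$, with $\tau\ge\gamma^{-3/2}/2$, such that:
>
> (a) $f\ge-1$ on $Z_\tau$.
>
> (b) If $z\in Z_t$ and $t<\tau$, then $(\gamma^2\nabla_xf(z),\nabla_yf(z))\in Z_{t+1}$.
>
> (c) The coordinates split into $K>1/(2\gamma)$ links, and rescaling one link preserves every $Z_t$. Suppose $z\in Z_\tau$ vanishes on links $i,\dots,K$. Then $z\in Z_{\tau-1}$, $\nabla f(z)$ vanishes on the links after $i$, and its $y$-part on link $i$ has norm $\lesssim\gamma$.

**Proof.** Let $K$ be the power of two in $(1/(2\gamma),1/\gamma]$, and let $h=\lceil\gamma^{-1/2}\rceil$. Link $i$ consists of $x_i\in\mathbb R$ and $y^{(i)}\in\mathbb R^{3h}$.

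Let $s_i$, $s_i'$ and $s_i''$ be $\sqrt{3h}$ times the mean of, respectively, all entries, the first $h$ entries and the last $h$ entries of $y^{(i)}$. Put
$$a=\frac{s+s'}2,\qquad d=a-s'',\qquad\xi=x-\gamma s,\qquad E=\sum_i\sum_{l<3h}\big(y^{(i)}_l-y^{(i)}_{l+1}\big)^2 .$$
The linear map $(x,y)\mapsto(a,d,\xi)$ has bounded norm. Each $d_i$ is $\sqrt{3h}$ times a difference of two weighted means of $y^{(i)}$, so Cauchy–Schwarz gives $\|d\|\le3h\sqrt E$.

With $B=3\sup\|\nabla_aP\|$, define
$$\tilde f=-P\Big(a+\frac\xi{\nu(\xi)},d\Big)+(1-2\gamma)P(a,d)+B\big(\nu(\xi_-)-\nu(\xi_+)\big)+12\sqrt{1+E},$$
and put $f=(\tilde f-\tilde f(0))/(4q+20)$.

*Upper bounds on derivatives.* The map $\xi/\nu(\xi)$ is bounded, as are its first two derivatives. The Hessian bound follows from Lemma B.1(a,b).

For the gradient, only the $d$-derivative needs comment. The two arguments of $P$ differ by at most $1$, so the two values of $\nabla_dP$ differ by $\lesssim1$. The remaining term has norm at most $2\gamma\sqrt K\le2$.

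*The lower bound on $\nabla_xf$.* Write $-\nabla_x\tilde f=A\alpha+B\beta$. Here $\alpha\ge0$ is $\nabla_aP$ at the shifted point, $A$ is the Jacobian of $\xi/\nu(\xi)$, and
$$\beta=\frac{\xi_+}{\nu(\xi_+)}+\frac{\xi_-}{\nu(\xi_-)}\ge0 .$$
Let $\theta=\|\xi\|/\nu(\xi)$. Then $\|\beta\|\ge\theta$, and $\|I-A\|\le1-(1-\theta^2)^{3/2}\le3\theta/2$. Since $\alpha$ and $\beta$ are nonnegative,
$$\|A\alpha+B\beta\|\ge\tfrac12(\|\alpha\|+B\|\beta\|)-\tfrac12B\theta\ge\tfrac12\|\alpha\|\gtrsim1 .$$
So $f$ is a stage function.

*The subspaces.* For $1\le i\le K$ and $h\le l\le2h$, let $Z_{i,l}$ consist of the points such that $\xi=0$, all links after $i$ vanish, and $y^{(i)}$ is supported on its first $l$ entries. Listing these lexicographically gives $Z_1,\dots,Z_\tau$ with $\tau=K(h+1)$.

At $\xi=0$, the identity $2a-s=s'$ gives the differential
$$\mathrm d\tilde f=-\langle\nabla_aP,\ \mathrm dx+\gamma\,\mathrm ds'\rangle-2\gamma\langle\nabla_dP,\ \mathrm dd\rangle+12\,\mathrm d\sqrt{1+E}. \tag{3}$$
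Let $\mathbf u=(1,\dots,1)/\sqrt{3h}$, so that $s_i=\langle\mathbf u,y^{(i)}\rangle$. Translating $y^{(i)}$ along $\mathbf u$ raises $s_i'$ at unit rate and fixes $d$ and $E$. Therefore
$$\langle\mathbf u,\nabla_{y^{(i)}}f\rangle=\gamma\,\partial_{x_i}f .$$
This says exactly that the vector $(\gamma^2\nabla_xf,\nabla_yf)$ again has $\xi=0$.

On $Z_{i,l}$ we have $d_i=a_i$, so Lemma B.1(c) applies. By (3), the gradient vanishes on later links. On link $i$, the first term of (3) touches only the first $h$ entries of $y^{(i)}$, the second vanishes, and the third touches only the first $l+1$ entries. If link $i$ is zero, the third term vanishes there too. This proves (b), including the case $t=0$, and (c).

On $Z_\tau$, we have $\tilde f=-2\gamma P+12\sqrt{1+E}$ and
$$2\gamma\|d\|_1\le6\gamma h\sqrt{KE}\le12\sqrt E .$$
Lemma B.1(c) gives $\tilde f\ge-(4q+6)$. Since $\tilde f(0)\le14$, part (a) follows. ∎

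### B.3 Combining the Stages

Let $J\ge4$ be a power of two with $4J\le2^q$. The selector has variables $\varphi_1,\dots,\varphi_{J-1}$, which will be the stage values. It also has a variable $p_I$ for each dyadic interval $I\subseteq\{1,\dots,J-1\}$. These supply a descent direction when many stages tie. The *level* of $\varphi_j$ is $j$, and that of $p_I$ is $1+\max I$.

> **Lemma B.3.** There is a function $\Phi(\varphi,p)$ such that:
>
> (a) $\Phi(0)-\inf\Phi\lesssim J$ and $\|\nabla_\varphi\Phi\|_1\lesssim1$. Along any line, $|\ddot\Phi|\lesssim(\|\dot\varphi\|_\infty+\|\dot p\|)^2$.
>
> (b) If all variables of level above $j$ vanish and $\varphi_j\ge-1$, then the derivatives in those variables vanish.
>
> (c) If all variables of level at least $J-1$ vanish, then $\|\nabla_\varphi\Phi\|_\infty+\|\nabla_p\Phi\|\gtrsim1$.

**Proof.** For a list $z$ of at most $2^q$ numbers, let $\operatorname{smax}z$ be the solution $c$ of
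$$\sum_iv_i^q=1,\qquad v_i=(1+z_i-c)_+ .$$
Then $\max z\le c<\max z+1$. The gradient is the probability vector proportional to $(v_i^{q-1})$, so it ignores entries with $z_i\le c-1$. Differentiating twice along a line gives
$$\ddot c\sum_iv_i^{q-1}=(q-1)\sum_iv_i^{q-2}(\dot z_i-\dot c)^2 .$$
Here $\sum_i v_i^{q-1}\ge1$, and Hölder's inequality gives $\sum_i v_i^{q-2}\le4$. Thus $|\ddot c|\le16q\|\dot z\|_\infty^2$.

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Let $z_I$ list all $\pm\varphi_j$ and all $p_{I'}$ of level above $\max I$. With $S=6q+5$ and $\varphi_J:=0$, define
$$c_I=\chi(\operatorname{smax}z_I),\qquad\lambda_I=p_I-c_I(1+\tanh p_I),$$
$$u_j=\varphi_j-Sj-\sum_{I\ni j}\lambda_I,\qquad\Phi=\operatorname{smax}(u_1,\dots,u_J)+\nu(p_-).$$
Let $\pi$ be the gradient of the outer $\operatorname{smax}$, viewed as a probability measure on $\{1,\dots,J\}$.

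(a) We have $\Phi\ge u_J=-SJ$ and $\Phi(0)\le0$. Each $u_j$ involves at most $q$ intervals, so the chain rule gives the derivative bounds.

(b) A zero entry of $z_I$ never contributes to the derivative of $c_I$. Indeed, either $\operatorname{smax}z_I\le1$ and $\chi'$ vanishes, or the entry is ignored.

If $\max I\ge j$, then $z_I=0$. Hence $c_I=1$, $\lambda_I=-1$ and $\nabla\lambda_I=0$. It follows that $u_j\ge-1-Sj$, while $u_i\le q-Si\le u_j-1$ for $i>j$. So $\pi_i=0$ for $i>j$. Finally, $\nu(p_-)$ has zero derivative in each zero coordinate.

(c) Let $g=\|\nabla_\varphi\Phi\|_\infty+\|\nabla_p\Phi\|$. Every $\lambda_I$ is nondecreasing in every $p_{I'}$, so all contributions to $\nabla_p\Phi$ are nonpositive. If $\|p_-\|\ge1$, then $g\ge1/\sqrt2$. Assume therefore that all $p_I>-1$.

Let $j^*$ be the largest level containing a variable with $|\varphi_j|\ge2$ or $p_I\ge2$, and put $j^*=1$ if there is none. Then $j^*\le J-2$. For $j>j^*$ we have $|u_j+Sj|\le3q+2$. Hence $\pi_j=0$ for $j\ge j^*+2$.

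If $\max I<j^*$, then $c_I=0$, so $\partial_{p_I}\Phi\le-\pi(I)$. The set $\{1,\dots,j^*-1\}$ is a union of at most $q$ such intervals. Thus
$$\sum_{i<j^*}\pi_i\le qg .$$
The variable $\varphi_j$ enters $\lambda_I$ only if $\max I<j$, and then with derivative at most $4$ in absolute value. Therefore
$$\pi_j\le g+4q\sum_{i<j}\pi_i\qquad(j<J).$$
Applying this with $j=j^*$ and $j=j^*+1$ gives $1=\sum_j\pi_j\lesssim g$. ∎

**Layouts.** Stage $j$ consists of a copy $z^j=(x^j,y^j)$ of the variables of a stage function $f$, together with the $p_I$ of level $j$. Stage $J$ has only the latter.

A *layout* assigns Frobenius-orthonormal matrices to all these coordinates. Each $x$- or $p$-coordinate gets a *bulk* matrix $X$ and takes the value $\langle X,W\rangle/\sqrt n$. Each $y$-coordinate gets a *thin* matrix $Y$ and takes the value $\langle Y,W\rangle/\sqrt\kappa$, for a fixed $\kappa\ge1$. We require
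$$\|y^j(W)\|\le\|W\|_{\rm sp}\ \text{ for each }j,\qquad\Big\|\sqrt n\sum_Xc_XX\Big\|_{\rm sp}\le\sqrt2\,\|c\|\ \text{ for all }c. \tag{4}$$
Define
$$\bar F(W)=\Phi\big(f(z^1(W)),\dots,f(z^{J-1}(W)),\,p(W)\big).$$

In a run on $\bar F$, stage $1$ *opens* at step $1$. Stage $j+1$ opens at the first step $t$ after stage $j$ opens with $f(z^j(W_t))<-1$. A stage *lasts* from its opening to the step before the next opening. The run is *orderly* if the coordinates of each stage vanish at all iterates up to and including its opening step.

> **Lemma B.4.** The function $\bar F$ satisfies (A1) with smoothness $\lesssim1$ and gap $\lesssim J$. In an orderly run, at every step before stage $J-1$ opens, $\|\nabla\bar F(W_t)\|_{\rm tr}\gtrsim1$. At these steps the gradient is a combination of matrices of opened stages, and neither it nor the value depends on the other matrices.

**Proof.** Move $W$ along a direction $D$ with $\|D\|_{\rm sp}\le1$. Since $\|D\|_F^2\le n$, the vector of all bulk coordinates moves at speed at most $1$. By (4), so does each $y^j$. The first two derivatives of each $f(z^j)$ are therefore $\lesssim1$, uniformly in $j$.

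Lemma B.3(a) gives the gap bound and $|\nabla^2\bar F[D,D]|\lesssim1$. Polarization and integration give the Lipschitz bound in (A1).

The last sentence of the lemma is Lemma B.3(b), applied to the most recently opened stage.

Finally, testing against the matrices in (4) shows that $\sqrt2\|\nabla\bar F\|_{\rm tr}$ is at least the Euclidean norm of the derivative in the bulk coordinates. That derivative consists of $\nabla_p\Phi$ and the vectors $\partial_{\varphi_j}\Phi\cdot\nabla_xf(z^j)$. Its norm is $\gtrsim1$ by Lemma B.3(c). ∎

**Scaling.** Let $\Lambda_0=q^c$ bound all the implicit factors in Lemma B.4. Put
$$F(W)=\frac{4\varepsilon^2\Lambda_0^3}L\,\bar F\Big(\frac{LW}{2\varepsilon\Lambda_0^2}\Big),$$
and let $J$ be the largest power of two with $J\le T/(4\Lambda_0^4)$. Then $F$ satisfies (A1), and $J\gtrsim T$. By (1), $J$ exceeds any required absolute constant.

In an orderly run, $\|\nabla F\|_{\rm tr}\ge2\varepsilon$ until stage $J-1$ opens. This change of units preserves all our classes of methods, so we may work with $\bar F$.

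### B.4 Hiding a Stage from the Cache

> **Lemma B.5.** Let $\mathcal Q_1,\dots,\mathcal Q_k$ be linear maps on $\mathbb R^{n\times m}$, with $k<n$, and let $\mathcal A\subset\mathbb R^m$ be a subspace of codimension at least $6Mk^2n^4$. One can choose $M$ orthonormal matrices, each prescribed to be bulk or thin, such that every $\mathcal Q_j$ compresses to a scalar on their span. They have the forms
> $$X=\frac1{\sqrt n}\sum_{i=1}^ne_iv_{X,i}^\top,\qquad Y=\sum_{i\in\mathcal I}\sqrt{\theta_i}\,e_iv_{Y,i}^\top .$$
> Here $\theta$ is a fixed probability vector on a set $\mathcal I$ of at most $k+1$ rows. All the vectors $v$ are orthonormal and orthogonal to $\mathcal A$.

**Proof.** Choose $M'=Mn(nk+1)$ orthonormal vectors $u\perp\mathcal A$, one at a time, so that
$$\langle e_iu^\top,\mathcal Q_j(e_{i'}u'^\top)\rangle=0\qquad\text{for all }u\ne u'\text{ and all }i,i',j. \tag{5}$$
Each new vector faces fewer than $(2kn^2+1)M'\le6Mk^2n^4$ homogeneous linear constraints in $\mathcal A^\perp$, so this is possible.

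Associate with $u$ the point $\big(\langle e_iu^\top,\mathcal Q_j(e_iu^\top)\rangle\big)_{i,j}\in\mathbb R^{nk}$. Tverberg's theorem [19] states that any $(r-1)(d+1)+1$ points of $\mathbb R^d$ can be split into $r$ parts whose convex hulls share a point. Apply it with $r=Mn$, and write the common point as $(c_1,\dots,c_n)$ with $c_i\in\mathbb R^k$.

For each part, with convex weights $w_u$, form $v=\sum_u\sqrt{w_u}\,u$. These $Mn$ vectors are orthonormal and satisfy (5). Moreover, $\langle e_iv^\top,\mathcal Q_j(e_iv^\top)\rangle=(c_i)_j$ for every one of them.

By Carathéodory's theorem, the mean $\bar c$ of the $c_i$ equals $\sum_{i\in\mathcal I}\theta_ic_i$ with $|\mathcal I|\le k+1$. Form the matrices using each $v$ at most once. The compression of $\mathcal Q_j$ then has zero off-diagonal entries, and all its diagonal entries equal $\bar c_j$. ∎

**Proof of Theorem 4.2.** Take $\kappa=k+1$ and the stage function of Lemma B.2 with $\gamma^2=\kappa/n$. We choose the layout while simulating the method.

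When a stage opens at step $t$, choose its matrices by Lemma B.5, applied to the cache held before that step. Let $\mathcal A$ be spanned by:

- all vectors $v$ used for earlier stages;
- the rows of all matrices in $\mathcal S_{t-1}$;
- the rows of $\mathcal QB$, for every cached $\mathcal Q$ and every matrix $B$ of an earlier stage.

Answer each query with the unopened coordinates set to zero. Stop when stage $J-1$ is about to open or after $J\tau$ steps, and lay out the remaining stages in the same way. All dimensions involved are polynomial in $n$ and $T$, so (1) leaves enough room.

This layout satisfies (4). By Cauchy–Schwarz, the thin matrices of one stage obey
$$\sum_Y\langle Y,W\rangle^2\le\sum_{i\in\mathcal I}\|e_i^\top W\|^2\le\kappa\|W\|_{\rm sp}^2 .$$
The matrix $D=\sqrt n\sum c_XX$ satisfies $DD^\top=\|c\|^2I$.

The run is orderly because $W_1,\dots,W_t\in\mathcal S_{t-1}$. By Lemma B.4, all answers agree with the final function. Since the method is deterministic, the simulation is its actual run on that function.

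Consider a stage $j$ that opens at step $t_0$ and during which no refresh occurs. The cached images of earlier stages have zero $z^j$-coordinates. On stage $j$, each cached map compresses to a scalar. So $z^j(\mathcal Qg_s)$ is zero for $s<t_0$, and for the steps $s$ of this stage it is a multiple of
$$\Big(\frac1n\nabla_xf,\ \frac1\kappa\nabla_yf\Big)(z^j(W_s))=\frac1\kappa\big(\gamma^2\nabla_xf,\ \nabla_yf\big)(z^j(W_s)).$$
By Lemma B.2(b) and induction, $z^j(\mathcal S_{t_0+i-1})\subseteq Z_i$ for $0\le i\le\tau$. By Lemma B.2(a), the stage lasts more than $\tau$ steps.

If $W_N$ is $\varepsilon$-stationary, then either $N>J\tau$ or the first $J-2$ stages have ended. Each ended stage contains a refresh or more than $\tau$ steps. In both cases,
$$R+N/\tau\ge J-2 .$$
The bounds $\tau\ge\frac12(n/(2k))^{3/4}$ and $J\gtrsim T$ finish the proof. ∎

### B.5 Noise and Randomization

In the remaining proofs, distinct layout matrices occupy disjoint columns. Left multiplication preserves zero columns, and our oracle only rescales components of the gradient. Every run is therefore orderly up to the opening of stage $J-1$, by Lemma B.4 and induction.

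**Proof of Theorem 4.3.** Take $\kappa=1$ and $\gamma=n^{-1/2}$. Split the first $J-2$ stages into $2(R+1)$ consecutive groups of nearly equal size. The hypotheses give $2(R+1)\le\min(n/2,J-2)$.

In group $u$, each thin matrix is a single unit entry in row $u$. Each bulk matrix is a normalized identity block on rows $u,\dots,n$. Lay out the last two stages like the last group. Then (4) holds.

Order the links by stage and then by index. Suppose $z^j\in Z_\tau$ vanishes from link $i$ onward. By Lemmas B.2(c) and B.3(a), the component of $\nabla F$ on link $i$ of stage $j$ has Frobenius norm at most some $\vartheta\lesssim\varepsilon/\sqrt n$.

The oracle draws an independent Bernoulli variable $\zeta$ of mean $\varrho=\vartheta^2/(\vartheta^2+\sigma^2)$. It finds the last link on which $\nabla F$ is nonzero. If that component has norm at most $\vartheta$, it multiplies the component by $\zeta/\varrho$. Everything else is returned exactly. This oracle satisfies (A2).

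For distinct layout matrices, $BB'^\top=0$. For $B$ in a group before $u$, the matrix $BB^\top$ is diagonal and constant on rows $u,\dots,n$. Every Gram transform computed before group $u$ opens therefore acts as a scalar on that group.

Suppose stage $J-1$ opens. At least half of the groups contain no refresh, and these hold at least $(J-2)/4$ stages. Each such stage lasts more than $\tau$ steps, as in the previous proof, because rescaling a link preserves every $Z_t$.

By Lemma B.2(c), the links of such a stage first appear in the oracle answers one at a time, and only at steps with $\zeta=1$. The stage cannot end before link $K$ appears, since until then its coordinates remain in $Z_\tau$.

Reaching stationarity thus needs at least $(J-2)\tau/4$ steps and at least $(J-2)K/4$ successes. By Markov's inequality, that many successes occur in $N$ steps with probability at most $4N\varrho/((J-2)K)$. The theorem follows from
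$$\tau\ge\tfrac12n^{3/4},\qquad K\ge\tfrac12\sqrt n,\qquad1/\varrho\gtrsim n\sigma^2/\varepsilon^2 .\qquad∎$$

**Proof of Theorem 4.4.** Let $h=\max(1,\lfloor\sqrt{n/8}\rfloor)$ and $b=1/(2\sqrt h)$. On $\mathbb R\times\mathbb R^h$, use the stage function
$$f(x,y)=x+by_1+\sqrt{1+E}-1,\qquad E=\sum_{l<h}(y_l-y_{l+1})^2 .$$
Take $\kappa=1$, and let the bulk matrices be normalized $n\times n$ identity blocks. Each thin matrix of stage $j$ has one nonzero column $u_j$. The $u_j$ are independent and uniform in $\{\pm n^{-1/2}\}^n$. Then (4) holds.

The transform $Q$ held when stage $j$ opens is independent of $u_j$. Call the stage *good* if $Z=u_j^\top Qu_j$ satisfies $|Z|\ge|\operatorname{tr}Q|/(2n)$.

Given the past, $Z$ is a polynomial of degree at most two in independent signs, with mean $\operatorname{tr}Q/n$. Bonami's inequality [15] gives $\mathbb EZ^4\le81(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality applied to $Z^2$, the stage is good with conditional probability at least $1/144$.

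Count stages that never open as good. The number of good stages among the first $J-2$ then dominates a binomial variable, and is at least $(J-2)/288$ with probability at least $1/2$.

Consider a good stage with no refresh. Since $\partial_xf=1$ and $\sum_l\partial_{y_l}f=b$, every reachable point satisfies
$$|x|\le\frac2{nb}\Big|\sum_ly_l\Big| .$$
The support of $y$ grows by at most one entry per step. While $y_h=0$, we have $|y_l|\le\sqrt{hE}$ for every $l$. For $h\ge2$ this gives $|x|+b|y_1|\le\sqrt E$, and so $f\ge-1$. The stage therefore lasts at least $h$ steps, which is also trivially true for $h=1$.

With probability at least $1/2$, stationarity thus requires $R+N/h\ge(J-2)/288$. Averaging over the $u_j$ yields a fixed objective with the same guarantee. ∎
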